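# Column-and-Constraint Generation with a Linear Wait-and-See Follower: An Elementary Proof of Finite Termination

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider optimistic robust bilevel problems with compact feasible sets and a wait-and-see follower who solves a linear program. The uncertainty ranges over a polytope and enters the follower's right-hand side affinely. Lefebvre and Thürauf (2026) show that, for every $\varepsilon>0$, column-and-constraint generation (CCG) finds a feasible $\varepsilon$-optimal point or detects infeasibility in finitely many iterations. We give a short, self-contained proof that uses neither duality nor Lipschitz estimates. It shows that the algorithm stops as soon as a new scenario is close to an earlier one with the same active constraints. The subproblems may return arbitrary optimal solutions. As an example shows, the stopping test certifies the best feasible iterate, but not necessarily the last one.

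*2020 Mathematics Subject Classification.* 90C11, 90C17, 90C31.

*Key words and phrases.* Robust bilevel optimization, column-and-constraint generation, finite termination.

## 1. Introduction

A robust bilevel problem with a wait-and-see follower consists of three moves. The leader commits to a decision, an adversary picks a scenario, and the follower optimizes her own objective knowing both. CCG solves such a problem over a finite list of scenarios, searches for a worst scenario for the resulting decision, and appends it to the list.

In two-stage robust linear optimization over a polytope, worst scenarios can be chosen among the vertices, so the list cannot grow forever. This argument fails if the follower has her own objective, because the worst scenario may then be an interior point (Lefebvre and Thürauf 2026, Example 3). The main result of that paper, its Theorem 5, is that CCG nevertheless terminates for every positive tolerance if the follower solves a linear program. Our aim is a simpler proof of this theorem.

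**Literature Review.** CCG and the vertex argument are due to Zeng and Zhao (2013). The bilevel version of the algorithm appears in Xu (2023). As reported by Lefebvre and Thürauf (2026), Xu obtains subsequential convergence under a continuity hypothesis on the follower's value function.

The proof of Lefebvre and Thürauf is the only proof of the full theorem known to us. It first dualizes the feasibility subproblem to obtain vertex solutions. Next, it combines two Lipschitz estimates from parametric linear optimization (Still 2018, Corollaries 5.1 and 5.2) to show that the leader's cost is Lipschitz continuous in her decision, uniformly over the scenarios. Finally, it uses the convergence of the lower bounds to pack disjoint balls around the leader's iterates.

Several ideas used below are classical. Deriving convergence of scenario generation from compactness and continuity goes back to Blankenship and Falk (1976). That argument alone presupposes continuity and does not give exact feasibility after finitely many iterations. Continuity in parametric linear optimization is treated by Dantzig et al. (1967) and Wets (1985), and Sugishita and Carvalho (2026) prove related Lipschitz and closedness results for multilevel linear problems. We thus claim no novelty for the statement of Lemma 1. The idea behind Lemma 2 is the maximum principle for convex functions (Rockafellar 1970, Theorem 32.1). None of these results is invoked in our proofs.

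A recent preprint (*On the Convergence of Column-and-Constraint Generation Algorithms in Two-Stage Robust Optimization*) studies CCG under abstract regularity conditions. We have seen only part of its abstract and cannot compare its proofs with ours.

**Contributions.** For a linear follower, compact feasible sets, and affine right-hand side uncertainty in a polytope, we contribute the following.

(i) We replace the duality argument and both Lipschitz estimates by one standard observation: the feasible directions at a point of a polyhedron depend only on the constraints active there. Applied to the follower's polyhedron, it gives continuity (Lemma 1). Applied to the uncertainty set, it gives feasibility (Lemma 2).

(ii) We deduce termination from a single pigeonhole argument on the scenarios (Theorem 2). No limit of lower bounds is taken.

(iii) We allow arbitrary solutions of the feasibility subproblem, whereas the original count of feasibility cuts relies on a vertex being returned.

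Section 2 states the problem and proves continuity. Section 3 describes the algorithm, Section 4 proves termination, and Section 5 concludes.

## 2. Problem Statement and Basic Properties

Let $X\subset\mathbb R^{n_x}$ be the leader's feasible set, which may involve integrality constraints, and let $U\subset\mathbb R^{n_u}$ be the uncertainty set. For $(x,u)\in X\times U$, put $r(x,u):=b(u)-C(u)x$. The follower's feasible set and solution set are

$$Y(x,u):=\{y\in\mathbb R^{n_y-p_y}\times\mathbb Z^{p_y}: Dy\ge r(x,u)\},\qquad S(x,u):=\operatorname*{arg\,min}_{y\in Y(x,u)} d^\top y .$$

The robust bilevel problem is

$$Q^*:=\inf_{x\in X}Q(x),\qquad Q(x):=\sup_{u\in U}\xi(x,u),\qquad \xi(x,u):=c_x^\top x+\min_{y\in S(x,u)}c_y^\top y, \tag{1}$$

where $\xi(x,u):=+\infty$ if $Y(x,u)$ is empty. The following standing assumption is taken from Lefebvre and Thürauf (2026).

**Standing Assumption.** *The maps $b$ and $C$ are continuous, and $X$, $U$, and $Z:=\{(x,u,y):x\in X,\ u\in U,\ y\in Y(x,u)\}$ are compact.*

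In particular, $\xi$ is bounded on $\operatorname{dom}\xi:=\{(x,u)\in X\times U:Y(x,u)\neq\emptyset\}$. A point $x\in X$ is *feasible* if $Y(x,u)\ne\emptyset$ for all $u\in U$ or, equivalently, if $Q(x)<\infty$. Complete recourse is not assumed.

Row $i$ of a finite system $Gp\ge g$ is *active* at $p$ if $G_ip=g_i$.

**Observation 1.** *If $Gp\ge g$ and $G_ih\ge0$ for every row $i$ active at $p$, then $G(p+\tau h)\ge g$ for some $\tau>0$.*

Indeed, the active rows hold for every $\tau>0$, and the other rows have positive slack.

**Lemma 1.** *Let $p_y=0$. Then $\operatorname{dom}\xi$ is compact and $\xi$ is continuous on it.*

*Proof.* Call $y$ a *response* to $(x,u)$ if it minimizes the pair $(d^\top y,c_y^\top y)$ lexicographically over $Y(x,u)$. Every $(x,u)\in\operatorname{dom}\xi$ has a response, and every response satisfies $\xi(x,u)=c_x^\top x+c_y^\top y$. We show that the set $R\subseteq Z$ of triples $(x,u,y)$ in which $y$ is a response to $(x,u)$ is closed.

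Let $(x^k,u^k,y^k)\in R$ converge to $(x,u,y)\in Z$, and let $z\in Y(x,u)$. Strict inequalities persist under small perturbations. Hence, we can fix $k$ such that every row $i$ with $D_iy^k=r_i(x^k,u^k)$ also satisfies $D_iy=r_i(x,u)$, and thus $D_i(z-y)\ge0$. By Observation 1,

$$y^k+\tau(z-y)\in Y(x^k,u^k)\quad\text{for some }\tau>0 .$$

Since $y^k$ is a response, the pair $(d^\top(z-y),\,c_y^\top(z-y))$ is lexicographically nonnegative. As $z$ was arbitrary, $y$ is a response to $(x,u)$.

So $R$ is compact. The graph of $\xi$ over $\operatorname{dom}\xi$ is the image of $R$ under $(x,u,y)\mapsto(x,u,c_x^\top x+c_y^\top y)$ and is compact too. A function with a compact graph has a compact domain and is continuous. $\square$

**Corollary 1** (Attainability). *Let $p_y=0$. For every nonempty $V\subseteq U$, the infimum $\inf_{x\in X}\sup_{u\in V}\xi(x,u)$ is attained if it is finite. For every feasible $x$, the supremum defining $Q(x)$ is attained.*

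*Proof.* By Lemma 1, each $\xi(\cdot,u)$ is lower semicontinuous on $X$, and so is any supremum of these functions. For feasible $x$, the function $\xi(x,\cdot)$ is continuous on $U$. Both sets are compact. $\square$

## 3. The Column-and-Constraint Generation Algorithm

### 3.1. The Master Problem and the Subproblems

For a finite nonempty set $U^t\subseteq U$, the master problem is

$$\eta^t:=\min_{x\in X}\ \max_{u\in U^t}\ \xi(x,u). \tag{2}$$

It is infeasible if $\eta^t=+\infty$. This is the master problem of Lefebvre and Thürauf (2026) with the follower's variables projected out.

A solution $x^t$ of (2) is tested by the feasibility subproblem

$$\max_{u\in U} f(x^t,u),\qquad f(x,u):=\min_{y,s}\Big\{\sum_i s_i:\ Dy+s\ge r(x,u),\ s\ge0,\ y\in\mathbb R^{n_y-p_y}\times\mathbb Z^{p_y}\Big\}. \tag{3}$$

Whenever the minimum is attained, $f(x,u)=0$ is equivalent to $Y(x,u)\neq\emptyset$. So (3) has value zero exactly if $x^t$ is feasible. In that case, one also solves the optimality subproblem

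$$Q(x^t)=\max_{u\in U}\xi(x^t,u). \tag{4}$$

### 3.2. The Algorithm

**Algorithm 1.** *Input:* a finite nonempty set $U^1\subseteq U$ and a tolerance $\varepsilon\ge0$. Set $\mathrm{UB}\leftarrow+\infty$. For $t=1,2,\dots$, do the following.

1. If (2) is infeasible, return "infeasible". Otherwise, let $x^t$ be any solution of (2).
2. Solve (3). If its value is positive, let $u^t$ be any solution of (3) and go to Step 4.
3. Let $u^t$ be any solution of (4). If $Q(x^t)<\mathrm{UB}$, set $\mathrm{UB}\leftarrow Q(x^t)$ and $x^*\leftarrow x^t$.
4. If $\mathrm{UB}-\eta^t\le\varepsilon$, return $x^*$. Otherwise, set $U^{t+1}\leftarrow U^t\cup\{u^t\}$.

The iterates and the stopping test are those of Algorithm 1 in Lefebvre and Thürauf (2026), with the upper bound carried over after a feasibility cut. Their pseudocode returns the last iterate, whereas we return the incumbent $x^*$. With this stopping test, the last iterate need not be $\varepsilon$-optimal.

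**Example 1.** Let $X=\{0,1\}$, $U=[-1,1]$, $c_x=0$, and $c_y=1$. Let the follower's constraints force $y=u+x/2-3xu$. Then $\xi(0,u)=u$ and $\xi(1,u)=1/2-2u$, so $Q^*=Q(0)=1$ and $Q(1)=5/2$. Take $U^1=\{0\}$ and $\varepsilon=1/2$. The first iteration gives $x^1=0$, $\eta^1=0$, $u^1=1$, and $\mathrm{UB}=1$. The second gives $x^2=1$ and $\eta^2=1/2$, and the algorithm stops. The incumbent $x^1$ is optimal, but $Q(x^2)>Q^*+\varepsilon$.

## 4. Correctness and Finite Termination

Consider an iteration $t$ in which the master problem is feasible. From (2), the inclusion $U^t\subseteq U$, and the choice of $u^t$, we have

$$\xi(x^t,u)\le\eta^t\le Q^*\quad\text{for all }u\in U^t,\qquad\text{and}\qquad \xi(x^t,u^t)=Q(x^t). \tag{5}$$

Both sides of the last equation are $+\infty$ if $x^t$ is infeasible.

Any answer of the algorithm is therefore correct. An infeasible master problem forces $Q^*=+\infty$, and a returned point satisfies $Q(x^*)=\mathrm{UB}\le\eta^t+\varepsilon\le Q^*+\varepsilon$ with $\mathrm{UB}$ finite. Moreover, the algorithm stops in iteration $t$ if

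$$Q(x^t)\le\eta^t+\varepsilon, \tag{6}$$

because $x^t$ is then feasible and Step 3 ensures $\mathrm{UB}\le Q(x^t)$. It remains to show that (6) eventually holds.

### 4.1. Discrete Uncertainty or Discrete Upper Level

We first recall the usual repetition argument, which also underlies Theorems 2 and 6 of Lefebvre and Thürauf (2026). Integer follower variables are allowed here.

**Theorem 1.** *Let $U$ or $X$ be finite, and suppose that the optima in (2)–(4) are attained whenever they are finite. Then Algorithm 1 with $\varepsilon=0$ stops after finitely many iterations with an optimal point of (1) or a correct report of infeasibility.*

*Proof.* An infinite run contains iterations $j<t$ with $u^j=u^t$ or $x^j=x^t$. In either case, (5) gives $Q(x^t)=\xi(x^t,u^j)\le\eta^t$. This is (6), a contradiction. $\square$

### 4.2. Polyhedral Uncertainty

We now turn to the setting of the main theorem.

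**Assumption 1.** *The set $U=\{u:Gu\ge g\}$ is a polytope, the maps $b$ and $C$ are affine, and $p_y=0$.*

Under this assumption, $f(x,u)$ is the value of a feasible and bounded linear program and is attained. Since $r(x,\cdot)$ is affine, taking convex combinations of feasible pairs $(y,s)$ shows that $f(x,\cdot)$ is convex. In particular, it attains its maximum over the polytope $U$. Together with Corollary 1, this shows that every step of Algorithm 1 is well defined.

Let $I(u)$ denote the set of rows of $Gu\ge g$ that are active at $u$.

**Lemma 2.** *Let Assumption 1 hold. If $I(u^t)=I(v)$ for some $v\in U^t$, then $x^t$ is feasible.*

*Proof.* Otherwise, $u^t$ maximizes $f(x^t,\cdot)$ over $U$ with a value $F>0$. By (5), $\xi(x^t,v)$ is finite, so $f(x^t,v)=0$. Since $G_i(u^t-v)=0$ for all $i\in I(u^t)$, Observation 1 yields $\tau>0$ with $w:=u^t+\tau(u^t-v)\in U$. Now $u^t=(w+\tau v)/(1+\tau)$, and convexity gives the contradiction

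$$F=f(x^t,u^t)\le\frac{f(x^t,w)+\tau f(x^t,v)}{1+\tau}\le\frac{F}{1+\tau}. \qquad\square$$

**Theorem 2** (Lefebvre and Thürauf 2026, Theorem 5). *Let Assumption 1 hold and let $\varepsilon>0$. Then Algorithm 1 stops after finitely many iterations. It either returns a feasible point $x^*$ with $Q(x^*)\le Q^*+\varepsilon$ or correctly reports that (1) is infeasible.*

*Proof.* By Lemma 1, $\xi$ is uniformly continuous on its domain. Choose $\delta>0$ such that $|\xi(x,u)-\xi(x,v)|\le\varepsilon$ whenever $(x,u),(x,v)\in\operatorname{dom}\xi$ and $\|u-v\|\le\delta$.

Suppose that the algorithm never stops. There are finitely many active sets, so infinitely many of the scenarios $u^t$ share the same one. Since $U$ is bounded, two of these are within distance $\delta$. Thus, there are $j<t$ with

$$I(u^j)=I(u^t)\qquad\text{and}\qquad\|u^j-u^t\|\le\delta .$$

As $u^j\in U^t$, Lemma 2 shows that $x^t$ is feasible. Hence, $(x^t,u^t)$ and $(x^t,u^j)$ both lie in $\operatorname{dom}\xi$, and (5) gives

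$$Q(x^t)=\xi(x^t,u^t)\le\xi(x^t,u^j)+\varepsilon\le\eta^t+\varepsilon .$$

This is (6), so the algorithm stops in iteration $t$, a contradiction. The correctness of its answer was shown after (5). $\square$

**Remark 1.** The proof establishes (6) for the current iterate. Hence, Theorem 2 also holds for the variant that uses (6) as its stopping test and returns $x^t$.

**Remark 2.** By Lemma 2, the scenarios added for infeasible iterates have pairwise different active sets. Their number is therefore at most the number of nonempty faces of $U$, independently of $\varepsilon$ and of how ties are broken.

## 5. Conclusion

For a linear follower, compact feasible sets, and affine right-hand side uncertainty in a polytope, CCG with a positive tolerance terminates because two scenarios must eventually be close and have the same active constraints. Sharing the active constraints makes the current decision feasible, and closeness makes it $\varepsilon$-optimal. Unlike the Lipschitz estimates of Lefebvre and Thürauf (2026), Lemma 1 gives no explicit modulus of continuity. Those estimates are not needed for their theorem, but they remain useful for bounding the number of iterations in terms of $\varepsilon$.

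## References

Blankenship, J. W. and J. E. Falk (1976). "Infinitely constrained optimization problems." In: *Journal of Optimization Theory and Applications* 19.2, pp. 261–281.

Dantzig, G. B., J. Folkman, and N. Shapiro (1967). "On the continuity of the minimum set of a continuous function." In: *Journal of Mathematical Analysis and Applications* 17, pp. 519–548.

Lefebvre, H. and J. Thürauf (2026). *Robust Bilevel Optimization with a Wait-and-See Follower: A Column-and-Constraint Generation Approach*. Optimization Online, version of April 27, 2026.

*On the Convergence of Column-and-Constraint Generation Algorithms in Two-Stage Robust Optimization*. Preprint, Optimization Online. Listed at https://optimization-online.org/tag/column-and-constraint-generation/.

Rockafellar, R. T. (1970). *Convex Analysis*. Princeton University Press.

Still, G. (2018). *Lectures on Parametric Optimization: An Introduction*. Optimization Online.

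Sugishita, N. and M. Carvalho (2026). *Price of Coupling in Multilevel Linear Programming*. arXiv: 2605.25100.

Wets, R. J.-B. (1985). "On the continuity of the value of a linear program and of related polyhedral-valued multifunctions." In: *Mathematical Programming Study* 24, pp. 14–29.

Xu, L. (2023). "A Study on Multilevel Optimization Subject to Uncertainty." Doctoral dissertation. University of Pittsburgh.

Zeng, B. and L. Zhao (2013). "Solving two-stage robust optimization problems using a column-and-constraint generation method." In: *Operations Research Letters* 41.5, pp. 457–461.
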